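\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof for Noisy Quantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li, Sangwan, Li and Mazumdar that quantitative group testing with Gaussian noise has sample complexity $\Theta(k\log(n/k)/\log(1+k/\sigma^2))$.
One use of Jensen's inequality turns the union bound for the least squares estimator into a geometric series.
The same argument covers the Z-channel, and it gives the exact leading constant for Gaussian noise of fixed variance.
The accompanying guarantees for a linear estimator are false with the score as originally defined. We prove them, with smaller constants, for the centered score.
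\end{abstract}

\section{Introduction}
In quantitative group testing (QGT), $k$ of $n$ items are defective, and a test reports how many defectives lie in a chosen pool. All pools are fixed in advance, and the aim is to find the defectives with few tests. Li, Sangwan, Li and Mazumdar~\cite{LSLM} studied this problem for $k=n^\theta$ under three observation models. Their main theorem concerns Gaussian noise. We simplify its proof and obtain the other two models from the same calculations.

\subsection{Noiseless Model}
Random pools go back to Erd\H{o}s and R\'enyi~\cite{ER}. With exact counts, the threshold is $(2+o(1))k\log(n/k)/\log k$. The lower bound is due to Djackov~\cite{Dja}, and the upper bound to Gebhard \emph{et al.}~\cite{GHKL} and Feige and Lellouche~\cite{FL}. Gebhard \emph{et al.} also analyzed a decoder that scores each item by the sum of its test outcomes, minus $k/2$ per test. We take this centering from their work.

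\subsection{Additive Gaussian Noise Model}
Scarlett and Cevher~\cite{SC} gave converse bounds for noisy pooled data, and Hahn-Klimroth and Kaaser~\cite{HK} analyzed the centered score under noise. For matrices with Gaussian entries, least squares was studied by Reeves, Xu and Zadik~\cite{RXZ} and by Mazumdar and Sangwan~\cite{MS}. There the standard bound on a pairwise error is an explicit Gaussian integral.

For binary pools, the only earlier argument we know for the matching upper bound is that of~\cite{LSLM}. It considers candidates that miss $l$ defectives, bounds each binomial probability by a Gaussian density, and sums over all residual vectors. It then maximizes over $l$ in two ranges. The Gaussian comparison loses a constant factor in every test. That factor is dropped in~\cite{LSLM}, although it matters when $l/\sigma^2$ is small.

\subsection{Noisy Z-Channel}
In the Z-channel, each defective in a pool is missed with probability $p$. This model was treated algorithmically in~\cite{HK}. Li \emph{et al.}~\cite{LSLM} added a least squares bound and a converse. Their converse uses asymptotics for the binomial entropy and an assumption on the design.

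\subsection{Our Contributions}
Table~\ref{tab} sets our arguments beside those of~\cite{LSLM}.
\begin{itemize}
\item We keep the usual union bound over candidates, as in~\cite{MS,LSLM}, and replace everything after it. The contribution of one test to a pairwise error is the $l$-th moment of a random variable that does not depend on $l$. By Jensen's inequality, one crude estimate of one high moment therefore controls every $l$. The moment formula comes from characteristic functions, a classical tool in anti-concentration (see Hal\'asz~\cite{Hal}).
\item We prove the least squares and converse statements of~\cite{LSLM} in full for both noisy models. The Z-channel converse needs no assumption on the design. The Gaussian converse is the standard Fano argument of~\cite{MS,LSLM}, and we claim no novelty for it.
\item We correct the statements about the linear estimator. They are made in~\cite{LSLM} for the score $A^\top y$, which fails with probability at least $1/2-o(1)$ at the stated number of tests (Lemma~\ref{lem:raw}). We prove that the stated number suffices once $y$ is centered.
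\end{itemize}
\textbf{Organization.} Section~\ref{sec:prelim} fixes the models and decoders. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The central argument is Section~\ref{sec:lse}, which uses none of the other proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.2cm}p{6cm}p{5.6cm}}
\hline
\textbf{Step} & \textbf{Li \emph{et al.}~\cite{LSLM}} & \textbf{This paper}\\
\hline
LSE, one candidate & Gaussian bound on each binomial probability, for every $l$ & Jensen's inequality and the largest atom of one binomial\\
LSE, all candidates & Maximization over $l$ in two ranges & One geometric series\\
Z-channel LSE & Separate calculation & Substitute $\sigma^2=k/(2C_p)$\\
Z-channel converse & Entropy estimates, restricted designs & Poisson comparison, all designs\\
Linear estimator & Three calculations, uncentered score & One calculation, centered score\\
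\hline
\end{tabular}
\caption{The two proofs, step by step.}\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\subsection{Basic Notations}
Logarithms are natural. The matrix $A$ has rows $A_t$ and entries $a_{t,j}$. A random variable $R$ has \emph{variance proxy} $v$ if $\E e^{\lambda R}\le e^{v\lambda^2/2}$ for all real $\lambda$. In that case $\Pr(R\ge s)\le e^{-s^2/(2v)}$ for $s\ge0$. Proxies add over independent summands, and a centered $\Ber(1/2)$ variable has proxy $1/4$.

For the Z-channel only, we use the Kearns--Saul inequality~\cite{KS,BK}: a centered $\Ber(u)$ variable has proxy
\[
\kappa(u):=\frac{1-2u}{2\log\frac{1-u}{u}}=\frac12\int_0^1u^s(1-u)^{1-s}\,ds .
\]
Removable singularities at $1/2$ are filled in by continuity. The integral shows that
\begin{equation}\label{eq:kappa}
\kappa(2u)\le2\kappa(u)\quad\text{and}\quad\kappa(u)\ge u/2\qquad(0<u<1/2).
\end{equation}

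\subsection{Quantitative Group Testing}
The unknown vector $x^*\in\{0,1\}^n$ has support $D$ of known size $k$, where $2\le k\le n/2$. A design is a possibly random matrix $A\in\{0,1\}^{m\times n}$ chosen independently of $x^*$. In all achievability results its entries are i.i.d.\ $\Ber(1/2)$. A decoder computes $\widehat x$ from $A$ and the outcomes $y$, and its error probability is $P_e:=\max_{x^*}\Pr(\widehat x\ne x^*)$.

As in~\cite{LSLM}, asymptotic statements refer to $n\to\infty$ with $k=n^\theta$ for a fixed $\theta\in(0,1)$. Implied constants may depend on $\theta$.

\subsection{Observation Models}
\paragraph{Noiseless model} We observe $y=Ax^*$.
\paragraph{Additive Gaussian noise model} We observe $y=Ax^*+N$, where the $N_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $A$. We allow $\sigma>0$ to depend on $n$.
\paragraph{Noisy Z-channel model} For a fixed $p\in(0,1)$, we observe $y_t=\sum_{j\in D}a_{t,j}z_{t,j}$, where the $z_{t,j}$ are i.i.d.\ $\Ber(1-p)$ and independent of $A$.

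\medskip\noindent
Put $q=1-p$ in the Z-channel and $q=1$ otherwise. Then $\bar y:=y/q$ satisfies $\E[\bar y\mid A]=Ax^*$ in every model.

\subsection{Decoding methods}
\subsubsection{Linear estimator}
The \emph{centered linear estimator} returns the $k$ items with the highest scores
\[
S_j:=\sum_{t=1}^m a_{t,j}\,(\bar y_t-k/2).
\]
Omitting the term $k/2$ gives the decoder of~\cite{LSLM}.

\subsubsection{Least Squares Estimator}
The least squares estimator (LSE) minimizes $\|\bar y-Ax\|_2$ over binary vectors $x$ of weight $k$. Both decoders break ties arbitrarily.

\section{Main Results}\label{sec:main}
The theorems are numbered as in~\cite{LSLM}.

\subsection{Noiseless quantitative group testing}
We begin with the linear estimator for exact counts.
\begin{theorem}[Noiseless QGT]\label{thm:noiseless}
The centered linear estimator has $P_e\le k(n-k)e^{-m/(4k)}$. In particular, $P_e\to0$ if
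\[
m\ge\Bigl(\frac{16}{\log3}k+8-\frac8{\log3}\Bigr)\log\bigl(k(n-k)\bigr).
\]
\end{theorem}

\subsection{Additive Gaussian noise model}
The main theorem gives matching upper and lower bounds.
\begin{theorem}[Additive Gaussian QGT]\label{thm:gauss}
Let
\[
T:=\frac{k\log(n/k)}{\log(1+k/\sigma^2)},\qquad w:=\lceil(1+5\sigma)^2\rceil .
\]
\begin{itemize}
\item The LSE has
\begin{equation}\label{eq:main}
P_e\le2kn\,(1+k/w)^{-m/(2k)}.
\end{equation}
Consequently, for each fixed $C>0$, $m=O(T)$ tests suffice for $P_e\to0$, uniformly over $\sigma\ge n^{-C}$. If $\sigma$ is bounded away from zero and $\sigma^2=o(k)$, then $m\ge(2+\varepsilon)T$ suffices for any fixed $\varepsilon>0$.
\item For every design and decoder, $P_e\to0$ forces
\[
m\ge(2-o(1))\frac{k\log(n/k)}{\log(1+k/(4\sigma^2))}\ge(2-o(1))\,T .
\]
\item The centered linear estimator has $P_e\le k(n-k)e^{-m/(4k+16\sigma^2)}$. In particular, $P_e\to0$ if
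\[
m\ge\Bigl(\frac{16}{\log3}k+32\sigma^2+8-\frac8{\log3}\Bigr)\log\bigl(k(n-k)\bigr).
\]
\end{itemize}
\end{theorem}
No range of $\sigma$ is specified in~\cite{LSLM}. The range $\sigma\ge n^{-O(1)}$ contains every fixed $\sigma$, and Section~\ref{sec:conv} shows that the bound $O(T)$ is false outside it. The converse also shows that the factor $1+o(1)$ in Table~1 of~\cite{LSLM} should be $2+o(1)$.

\subsection{Noisy Z-channel model}
For least squares, the Z-channel reduces to additive noise with variance proxy proportional to $k$.
\begin{theorem}[Noisy Z-channel QGT]\label{thm:z}
Let
\[
C_p:=\frac{(1-p)^2\log\frac p{1-p}}{2p-1},\qquad B:=\frac{(8k+12)\,p}{(1-p)^2\log\frac{1+p}{1-p}} .
\]
\begin{itemize}
\item The LSE has $P_e\to0$ with $m=O\bigl(k\log(n/k)/\log(1+2C_p)\bigr)$ tests.
\item For every design and decoder, $P_e\to0$ forces
\[
m\ge(1-o(1))\frac{k\log(n/k)}{2\log(1/p)}=\Omega\Biggl(\frac{k\log(n/k)}{\log\frac{1-k/n+kp/n}{p}}\Biggr).
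\]
\item The centered linear estimator has $P_e\le k(n-k)e^{-m/B}$. In particular, $P_e\to0$ if
\[
m\ge\Biggl(\frac{16p}{(1-p)^2\log\frac{1+p}{1-p}}+\frac{8(2k-1)(1+p)}{(1-p)^2\log\frac{3+p}{1-p}}\Biggr)\log\bigl(k(n-k)\bigr).
\]
\end{itemize}
The implied constants do not depend on $p$.
\end{theorem}

\section{Proofs of Theorems \ref{thm:noiseless}, \ref{thm:gauss} and \ref{thm:z}}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:noiseless}}
\begin{proof}
We first argue in any of the three models. Fix $i\in D$ and $j\notin D$, and define $R_t$ by
\[
\bar y_t-k/2=(a_{t,i}-1/2)+R_t .
\]
Suppose that $R_t$ has proxy $v>0$ conditionally on $(a_{t,i},a_{t,j})$. The difference $S_i-S_j$ is a sum of i.i.d.\ terms $\Delta_t=(a_{t,i}-a_{t,j})(\bar y_t-k/2)$. With probability $1/2$ the two entries agree and $\Delta_t=0$. Otherwise $\Delta_t=\frac12\pm R_t$, with the sign determined by the two entries. Using $e^{-u}\le1/(1+u)$ for $u\ge0$,
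\[
\E e^{-\Delta_t/(2v)}\le\frac12+\frac12e^{-1/(8v)}\le1-\frac1{16v+2}.
\]
By Markov's inequality, $\Pr(S_i\le S_j)$ is at most the $m$-th power of this number. Summing over $i$ and $j$ gives
\begin{equation}\label{eq:lin}
P_e\le k(n-k)\,e^{-m/(16v+2)}.
\end{equation}
In the noiseless model, $R_t=\sum_{s\in D\setminus\{i\}}(a_{t,s}-1/2)$, so we may take $v=(k-1)/4$. The stated number of tests exceeds $8k\log(k(n-k))$, which gives $P_e\le1/(k(n-k))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
\subsubsection{LSE achievability}\label{sec:lse}
\begin{proof}
We use only that, given $A$, the $N_t$ are independent with proxy $\sigma^2$. Let $\beta_l$ be half the sum of $2l$ independent uniform signs, and put
\[
\phi(l):=\E\,e^{-\beta_l^2/(8\sigma^2)}.
\]

\smallskip\noindent\emph{The union bound.}
Let $x$ have weight $k$ and miss $l$ defectives, and let $b=A(x-x^*)$. The coordinates of $b$ are independent copies of $\beta_l$. The LSE can return $x$ only if $\|N-b\|_2\le\|N\|_2$, that is, $\langle b,N\rangle\ge\|b\|_2^2/2$. Given $A$, this has probability at most $e^{-\|b\|_2^2/(8\sigma^2)}$, whose mean is $\phi(l)^m$. Hence
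\begin{equation}\label{eq:union}
P_e\le\sum_{l=1}^k\binom kl\binom{n-k}l\phi(l)^m .
\end{equation}

\smallskip\noindent\emph{One estimate for all distances.}
We claim that for all integers $1\le l\le K$,
\begin{equation}\label{eq:key}
\phi(l)\le(1+K/w)^{-l/(2K)}.
\end{equation}
The characteristic function of $\beta_l$ is $\cos^{2l}(s/2)$. If $g$ is an independent standard normal variable, then averaging $e^{\mathrm i g\beta_l/(2\sigma)}$ in the two possible orders gives
\[
\phi(l)=\E\Bigl[\Bigl(\cos^2\frac g{4\sigma}\Bigr)^{l}\Bigr].
\]
Set $L=K+w$. Jensen's inequality gives $\phi(l)\le\phi(L)^{l/L}$, so it remains to bound $\phi(L)$.

The variable $\beta_L$ is integer valued. By Fourier inversion and the bound $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, each of its atoms is at most $\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2L}(s/2)\,ds\le(\pi L)^{-1/2}$. Therefore
\[
\phi(L)\le\frac1{\sqrt{\pi L}}\sum_{h\in\mathbb Z}e^{-h^2/(8\sigma^2)}\le\frac{1+\sqrt{8\pi}\,\sigma}{\sqrt{\pi L}}\le\frac{1+5\sigma}{\sqrt{eL}} .
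\]
Here the terms with $h\ne0$ are bounded by the Gaussian integral, and the last step uses $e<\pi$ and $8e<25$. Since $e\ge(1+K/w)^{w/K}$, we get
\[
\phi(L)^{-2}\ge e\,(1+K/w)\ge(1+K/w)^{L/K},
\]
which proves \eqref{eq:key}.

\smallskip\noindent\emph{The geometric series.}
Let $r=kn(1+k/w)^{-m/(2k)}$. By \eqref{eq:key} with $K=k$, the $l$-th term of \eqref{eq:union} is at most $r^l$. Thus $P_e\le2r$ if $r\le1/2$, and the same bound is trivial otherwise. This proves \eqref{eq:main}. In particular,
\begin{equation}\label{eq:count}
m\ge\frac{4k\log n}{\log(1+k/w)}\quad\Longrightarrow\quad P_e\le\frac{2k}n .
\end{equation}
To see that this threshold is $O(T)$, note that $\log n=O(\log(n/k))$. If $\sigma\ge1$, then $w\le37\sigma^2$, so $\log(1+k/w)\ge\frac1{37}\log(1+k/\sigma^2)$ by concavity. If $n^{-C}\le\sigma\le1$, both logarithms are $\Theta(\log n)$.
\end{proof}

This completes the LSE bound stated in~\cite{LSLM}. The additional claim about the constant comes from a second choice of $K$.

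\begin{proof}[Proof of the constant $2+\varepsilon$]
Let $\delta=(1-\theta)/2$ and $K\in\{\lfloor\delta k\rfloor,k\}$. Now $w=\Theta(\sigma^2)=o(k)$, so $\log(1+K/w)\sim\log(1+k/\sigma^2)$. For $m\ge(2+\varepsilon)T$ and large $n$, \eqref{eq:key} gives
\[
\phi(l)^m\le(k/n)^{(1+\varepsilon/3)\,lk/K}\qquad(1\le l\le K).
\]
For $l\le\delta k$, the smaller $K$ gives $\phi(l)^m\le n^{-2l}$, so the $l$-th term of \eqref{eq:union} is at most $(k/n)^l$. For $l>\delta k$, take $K=k$ and use $\binom Ml\le(eM/l)^l$. The $l$-th term is then at most $\bigl(e^2\delta^{-2}(k/n)^{\varepsilon/3}\bigr)^l$. Both geometric series tend to zero.
\end{proof}

\subsubsection{Converse Bound}\label{sec:conv}
\begin{proof}
Let the signal $X$ be uniform over the binary vectors of weight $k$. The outcomes are independent given $(A,X)$, and $\binom nk\ge(n/k)^k$. Fano's inequality~\cite{CT} therefore gives
\begin{equation}\label{eq:fano}
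(1-P_e)\,k\log(n/k)-\log2\le I(X;y\mid A)\le\sum_{t=1}^mI(X;y_t\mid A).
\end{equation}
Fix $A$, and suppose that row $t$ has $\rho n$ ones. The count $U=A_tX$ is hypergeometric, so
\begin{equation}\label{eq:var}
\Var(U)\le k\rho(1-\rho)\le\min\{k/4,\ \E U\}.
\end{equation}
The normal law maximizes differential entropy for a given variance. Hence each summand in \eqref{eq:fano} is at most $\frac12\log(1+k/(4\sigma^2))$, and the claim follows.
\end{proof}

Each summand is also at most $\log(k+1)$, because $U$ takes at most $k+1$ values. So $m=\Omega(k)$ is necessary for every $\sigma$. Along any sequence with $\log(1/\sigma)/\log n\to\infty$ we have $T=o(k)$, and $O(T)$ tests cannot suffice.

\subsubsection{Linear estimator achievability}
\begin{proof}
The variable $R_t$ gains the independent summand $N_t$, so \eqref{eq:lin} holds with $v=(k-1)/4+\sigma^2$. The stated number of tests exceeds $2(4k+16\sigma^2)\log(k(n-k))$, which gives $P_e\le1/(k(n-k))$.
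\end{proof}

\subsection{Proof of Theorem \ref{thm:z}}
\subsubsection{LSE achievability}
\begin{proof}
Write $\bar y=Ax^*+N$, where $N_t=q^{-1}\sum_{j\in D}a_{t,j}(z_{t,j}-q)$. Given $A$, these variables are independent with proxy
\[
\sigma^2:=k\kappa(q)/q^2=k/(2C_p).
\]
Section~\ref{sec:lse} therefore applies, and $\sigma\ge1$ for large $n$. By \eqref{eq:count} and the comparison following it, $m\ge148\,k\log n/\log(1+2C_p)$ suffices.
\end{proof}

\subsubsection{Converse Bound}
\begin{proof}
Inequalities \eqref{eq:fano} and \eqref{eq:var} still hold. Fix $A$, and let $U=A_tX$ and $\mu=\E U$. An empty pool carries no information, so assume $\mu>0$. Given $X$, the outcome $y_t$ is $\mathrm{Bin}(U,q)$. Let $\pi_\lambda$ be the Poisson mass function with mean $\lambda$. Nonnegativity of relative entropy and Lemma~\ref{lem:poisson} give
\[
I(X;y_t)\le\E\log\frac{\Pr(y_t\mid X)}{\pi_{q\mu}(y_t)}
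\le\log\frac1p+\E\log\frac{\pi_{qU}(y_t)}{\pi_{q\mu}(y_t)}
=\log\frac1p+q\,\E\Bigl[U\log\frac U\mu\Bigr],
\]
with $0\log0=0$. By $\log u\le u-1$ and \eqref{eq:var}, the last expectation is at most $\Var(U)/\mu\le1$. Since $q\le\log(1/p)$, each summand in \eqref{eq:fano} is at most $2\log(1/p)$. This proves the first form of the bound. The second follows because concavity gives $\log\frac{1-k/n+kp/n}p\ge(1-k/n)\log\frac1p$.
\end{proof}

\subsubsection{Linear estimator achievability}
\begin{proof}
In this model,
\[
qR_t=a_{t,i}(z_{t,i}-q)+\sum_{s\in D\setminus\{i\}}(a_{t,s}z_{t,s}-q/2).
\]
Given $(a_{t,i},a_{t,j})$, the summands are independent. The first has proxy $\kappa(q)$ and the others have proxy $\kappa(q/2)$. By \eqref{eq:kappa}, we may take $v=(k+1)\kappa(q/2)/q^2$ in \eqref{eq:lin}, and
\[
16v+2\le(16k+24)\,\kappa(q/2)/q^2=B .
\]
The second term of the coefficient in the theorem equals $32(2k-1)\kappa(q/4)/q^2$. By \eqref{eq:kappa} it is at least $\frac{4k-2}{2k+3}B$, which exceeds $\frac32B$ for $k\ge7$. The stated number of tests then gives $P_e\le(k(n-k))^{-1/2}$.
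\end{proof}

\section{Future Directions}
Our bounds leave the leading constant undetermined for the Z-channel, and for Gaussian noise with $\sigma^2$ of order $k$ or larger. It would be interesting to find an equally short argument for these constants.

A second question is computational. For fixed $\sigma$, our guarantee for the centered linear estimator exceeds the optimal number of tests by a factor of order $\log k$. We do not know whether an efficient decoder can remove this factor for the Bernoulli design.

\section*{Appendix}
The first lemma is used only in the Z-channel converse. It is a special case of a bound of D\"umbgen and Wellner~\cite{DW}, and we include a direct proof.

\begin{lemma}\label{lem:poisson}
Let $0<p<1$ and $q=1-p$. For all integers $0\le j\le s$,
\[
\binom sjq^jp^{s-j}\le\frac{\pi_{qs}(j)}p .
\]
\end{lemma}
\begin{proof}
The case $s=0$ is trivial. Put $M(\lambda)=\lambda\max_h\pi_\lambda(h)$. On each interval $[h,h+1]$ with $h\ge0$ an integer, $M(\lambda)=e^{-\lambda}\lambda^{h+1}/h!$, which increases there. So $M$ is increasing, and
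\[
\frac{\binom sjq^jp^{s-j}}{\pi_{qs}(j)}=\frac{\pi_{ps}(s-j)}{\pi_s(s)}\le\frac{M(ps)}{p\,M(s)}\le\frac1p .\qedhere
\]
\end{proof}

The second lemma is not used in the proofs above. It shows why the score must be centered.

\begin{lemma}\label{lem:raw}
Consider any of the three models with the $\Ber(1/2)$ design and with $\sigma$ or $p$ fixed. If $m\to\infty$ and $m=o(k^2)$, then selecting the $k$ largest coordinates of $A^\top y$ fails with probability at least $1/2-o(1)$.
\end{lemma}
\begin{proof}
Fix $i\in D$ and $j\notin D$, and let $\zeta_t=(a_{t,i}-a_{t,j})\bar y_t/k$. The decoder fails if $\sum_t\zeta_t<0$. The $\zeta_t$ are i.i.d.\ with mean $1/(4k)$. Since $\bar y_t/k\to1/2$ in $L^3$, we have $\Var(\zeta_t)\to1/8$ and $\E|\zeta_t|^3=O(1)$. By the Berry--Esseen theorem, the distribution function of the standardized sum is within $O(m^{-1/2})$ of the standard normal distribution function $\Phi$. Thus
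\[
\Pr\Bigl(\sum_t\zeta_t<0\Bigr)=\Phi\Bigl(-\frac{\sqrt m}{4k\sqrt{\Var(\zeta_1)}}\Bigr)+O(m^{-1/2})\longrightarrow\frac12 .\qedhere
\]
\end{proof}

The numbers of tests claimed to suffice for this decoder in~\cite{LSLM} are $\Theta(k\log n)=o(k^2)$, so the lemma applies to them. The argument there adds the proxies of the products $a_{t,i}a_{t,s}$ over $s$, but these products share a factor and are not independent.

\end{document}
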